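\documentclass[12pt]{amsart}
\usepackage[margin = 0.9in]{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\tod}{\stackrel{d}{\to}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}

\title[Limit Laws for Weighted Least Squares]{Necessary and Sufficient Conditions for Limit Laws of Weighted Least Squares Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $X = \mu + \sqrt{W}Z$ is observed together with its random variance $W$. When $1/W$ has infinite mean, the weighted least squares estimate of $\mu$ beats the square root rate. For Gaussian $Z$, Sarantsev obtained a limit law under a regular variation assumption on $W$. We determine exactly when a limit law exists, allowing arbitrary deterministic centering and scaling: either the distribution function of $W$ is regularly varying at zero with index in $(0,1)$, or the truncated mean of $1/W$ is slowly varying. We prove this whenever $Z$ has one sub-Gaussian tail or a Lipschitz unimodal density. For every $Z$ with mean zero and variance one, we characterize asymptotic normality and convergence at a regularly varying rate. We also find all attainable regularly varying rates.
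\end{abstract}

\maketitle

\section{Introduction}

\subsection{Classic results} In a regular parametric model, the maximum likelihood estimate (MLE) based on $n$ independent identically distributed (IID) observations is asymptotically normal with rate $\sqrt n$. Faster rates usually come from a moving endpoint or a moving singularity of the density. Sarantsev \cite{Sar} gave an example of another kind: a Gaussian observation with a random but observed variance $W$. His main theorem assumes that the distribution function of $W$ is regularly varying at zero with index $\beta \in (0,1]$, and that $\E[1/W] = \infty$. It gives a rate faster than $\sqrt n$ and a limit law for the MLE of the mean. For non-Gaussian noise, he proves tightness of the weighted least squares (WLS) estimate at the same rate.

\subsection{Our contribution} Are there any other rates or limit laws? And which distributions of $W$ lead to a limit law at all? Theorem~\ref{thm:main} answers both questions for a wide class of noise distributions, including the Gaussian one. The following assumption is in force throughout. It does not require densities.

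\begin{assumption}\label{asmp:basic}
The random variables $Z$ and $W>0$ are independent, with $\E Z = 0$ and $\E Z^2 = 1$. We observe $(X_i, W_i)$, $i = 1,\ldots,n$, where $X_i = \mu + \sqrt{W_i}Z_i$ and the $(Z_i, W_i)$ are IID copies of $(Z,W)$.
\end{assumption}

The WLS estimate, which is the MLE for Gaussian $Z$, is
$$
\hat\mu_n = \frac{X_1/W_1 + \ldots + X_n/W_n}{1/W_1 + \ldots + 1/W_n}.
$$

\begin{definition}
The estimate {\it has a limit law with rate} $(c_n)$, where $c_n>0$, if there are real numbers $d_n$ and a non-constant random variable $\xi_0$ such that
\begin{equation}\label{eq:limit}
c_n(\hat\mu_n - \mu) - d_n \tod \xi_0, \quad n \to \infty.
\end{equation}
\end{definition}

\subsection{Motivation} For IID sums, a limit law must be stable, because a sum of $2n$ terms splits into two sums of $n$ terms. The same splitting forces the norming constants to vary regularly. This argument is not available here, since $\hat\mu_{2n}$ is not a function of the estimates from the two halves of the sample. The main task is therefore to prove that the rate in~\eqref{eq:limit} is regularly varying.

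\subsection{Overview of our results} Theorem~\ref{thm:main} replaces the sufficient condition of \cite[Theorem 1]{Sar} by a weaker one, proves that this condition is necessary, and does so for non-Gaussian noise too. Theorem~\ref{thm:general} needs only Assumption~\ref{asmp:basic}. It gives necessary and sufficient conditions for a normal limit, and for a limit with a regularly varying rate. Theorem~\ref{thm:rates} lists the attainable rates. It includes the case $\beta = 1$, left open in \cite[Section 5.1]{Sar}.

\subsection{Organization of the article} Section 2 compares our results with earlier work. In Section 3 we state Theorem~\ref{thm:main}. Section 4 treats general noise, and Section 5 treats rates and examples. The proof of Theorem~\ref{thm:main} is completed in Section 6.

\section{Discussion and further research}

\subsection{Regression interpretation} Dividing by $\sqrt{W_i}$ turns the model into a linear regression with the IID regressors $W_i^{-1/2}$, and $\hat\mu_n$ into the ordinary least squares estimate. Limit theorems for regressors in a normal or stable domain of attraction go back to Maller \cite{Maller} and Cline \cite{Cline}; see also \cite{DW, KRS}. Thus the sufficiency half of our theorems is essentially known, and we include its short proof for completeness. The new part is necessity: the domain of attraction condition is deduced from~\eqref{eq:limit}.

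\subsection{Other converse theorems} Converses of this kind are known for self-normalized sums. For Student's statistic, see Gin\'e, G\"otze and Mason \cite{GGM} and Chistyakov and G\"otze \cite{CG}. For randomly weighted means $\sum Y_iZ_i/\sum Y_i$, see Breiman \cite{Breiman}, Mason and Zinn \cite{MZ}, and the recent preprints \cite{Lenzi, Pav}. Those statistics are scale invariant, so no unknown rate appears. Our error is $\sum \sqrt{Y_i}Z_i/\sum Y_i$ with $Y_i = 1/W_i$, and it is not scale invariant. From this literature we borrow the idea of describing subsequential limits by a bivariate infinitely divisible law; see Kevei and Mason \cite{KM}. Ferger \cite{Ferger} gives necessary and sufficient conditions for convergence of convex M-estimates, in a setting where the limits are Smirnov's four types for sample quantiles.

\subsection{Further research} We do not know whether Assumption~\ref{asmp:noise} below can be dropped from Theorem~\ref{thm:main}. By Theorem~\ref{thm:general}, a counterexample would need both a non-normal limit and a rate which is not regularly varying.

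\section{The Sub-Gaussian and Unimodal Cases}

\subsection{Preliminary remarks} A positive measurable function $f$ is {\it regularly varying with index} $\rho$, at zero or at infinity, if $f(xr)/f(r) \to x^{\rho}$ for all $x>0$ as $r$ tends to that point. If $\rho = 0$, it is {\it slowly varying}. A sequence $(c_n)$ is regularly varying if $r \mapsto c_{\lfloor r\rfloor}$ is. We use the {\it characterization theorem} \cite[Theorem 1.4.1]{BGT}: if $f(xr)/f(r)$ has a finite positive limit for all $x$ in a set of positive measure, then $f$ is regularly varying.

Put $Y = 1/W$, and define
$$
G(u) = \PP(W \le u), \quad K(t) = \E\min(Y,t) = \int_0^t G(1/u)\,\dd u, \quad \phi(\lambda) = -\ln \E e^{-\lambda Y}.
$$
The function $\phi$ is a concave increasing bijection of $[0,\infty)$. Denote its inverse by $h$. We single out two cases.

\smallskip
\textsc{Case I:} $G$ is regularly varying at zero with index $\beta \in (0,1)$.

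\textsc{Case II:} $K$ is slowly varying at infinity. Here we put $\beta = 1$.
\smallskip

The next lemma is Karamata's Tauberian theorem, in the form of \cite[Corollary 8.1.7]{BGT}.

\begin{lemma}\label{lemma:Tauber}
The function $\phi$ is regularly varying at zero with index $\beta \in (0,1]$ if and only if Case I or Case II holds with this $\beta$. In Case I, $\phi(\lambda) \sim \Gamma(1-\beta)G(\lambda)$ as $\lambda \to 0$. Case II is equivalent to slow variation of $\E[Y; Y \le t]$, and then $t\phi(1/t) \sim K(t) \sim \E[Y; Y\le t]$ as $t \to \infty$.
\end{lemma}

\subsection{Representation of the estimate} With $Y_i = 1/W_i$, we have
$$
T_n := \hat\mu_n - \mu = \frac{M_n}{S_n}, \quad M_n = \sum_{i=1}^n \sqrt{Y_i}Z_i, \quad S_n = \sum_{i=1}^n Y_i.
$$
For a finite or infinite sequence $v$ with $\sum v_k^2 = 1$, let $R_v = \sum v_kZ_k$. Given $Y_1,\ldots,Y_n$, the variable $\sqrt{S_n}T_n$ is of this form.

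\begin{lemma}\label{lemma:sums}
\textsc{(A)} There is $\delta>0$ such that $\PP(R_v > \delta) \ge \delta$ and $\PP(R_v < -\delta) \ge \delta$ for all $v$.

\textsc{(B)} If $Z$ has a Lipschitz density, then all $R_v$ have Lipschitz densities, with a common Lipschitz constant.
\end{lemma}

\begin{proof}
\textsc{(A)} Split $Z$ into a bounded centered part and a centered part with small variance. This splits $R_v$ into a part bounded in $L^4$ and a part small in $L^2$, uniformly in $v$. Hence the $R_v^2$ are uniformly integrable. Choose $L$ with $\E[R_v^2; |R_v| \le L] \ge 1/2$ for all $v$. Then $\E|R_v| \ge 1/(2L)$. Since $\E R_v = 0$, the Cauchy--Schwarz inequality gives
$$
\frac{1}{4L} \le \E(\pm R_v)_+ \le \delta + \PP(\pm R_v > \delta)^{1/2}.
$$
Take $\delta$ with $\delta + \sqrt\delta \le 1/(4L)$.

\textsc{(B)} Let $g$ be the density, $L$ its Lipschitz constant, and $\chi(u) = \E e^{iuZ}$. We have $2|\chi(u)| \le \int |g(z+\pi/u) - g(z)|\,\dd z$. Use the Lipschitz bound for $|z| \le |u|^{1/3}$ and Chebyshev's inequality elsewhere. This gives $|\chi(u)| = O(|u|^{-2/3})$ at infinity. Also, $|\chi(u)|<1$ for $u \ne 0$, and $|\chi(u)| = 1 - u^2/2 + o(u^2)$ at zero. Therefore $|\chi(u)| \le (1+\eta u^2)^{-1/3}$ for some $\eta>0$ and all $u$.

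If some $v_k^2 > 1/6$, then the density of $v_kZ_k$, and hence of $R_v$, has Lipschitz constant at most $6L$. Otherwise, Bernoulli's inequality gives $1 + \eta v_k^2u^2 \ge (1+\eta u^2/6)^{6v_k^2}$ for all $k$. Thus $|\E e^{iuR_v}| \le (1+\eta u^2/6)^{-2}$, and Fourier inversion bounds the derivative of the density.
\end{proof}

\subsection{The main result} We impose the following condition on the noise.

\begin{assumption}\label{asmp:noise}
At least one of the following holds.

\textsc{(SG)} One tail of $Z$ is sub-Gaussian: $\E e^{\varepsilon Z_+^2} < \infty$ or $\E e^{\varepsilon Z_-^2} < \infty$ for some $\varepsilon>0$.

\textsc{(U)} $Z$ has a Lipschitz unimodal density.
\end{assumption}

Condition (SG) covers the Gaussian law and every law bounded on one side, discrete or not. Condition (U) covers the standardized Laplace, logistic and Student laws, and it needs no moments beyond the second.

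In Case I, take $B_n>0$ with $nG(1/B_n) \to 1$. In Case II, take $A_n>0$ with $nK(A_n)/A_n \to 1$. By Lemma~\ref{lemma:Tauber}, suitable constant multiples of $1/h(1/n)$ will do. Let $\tau_1<\tau_2<\ldots$ be the points of a unit rate Poisson process on $(0,\infty)$, independent of $(Z_k)$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asmp:basic} and~\ref{asmp:noise}, the estimate $\hat\mu_n$ has a limit law if and only if Case I or Case II holds. In Case I,
\begin{equation}\label{eq:I}
\sqrt{B_n}\,(\hat\mu_n - \mu) \tod \frac{\sum_{k \ge 1} \tau_k^{-1/(2\beta)}Z_k}{\sum_{k\ge 1} \tau_k^{-1/\beta}}.
\end{equation}
In Case II,
\begin{equation}\label{eq:II}
\sqrt{A_n}\,(\hat\mu_n - \mu) \tod \mathcal N(0,1).
\end{equation}
Every rate in~\eqref{eq:limit} is asymptotically proportional to $\sqrt{B_n}$ or $\sqrt{A_n}$, respectively.
\end{theorem}

For Gaussian $Z$, the limit in~\eqref{eq:I} has the law of $V/\sqrt{U_\beta}$. Here $U_\beta = \sum \tau_k^{-1/\beta}$ is positive stable, and $V \sim \mathcal N(0,1)$ is independent of it. (In \cite[Theorem 1(A)]{Sar} the limit is printed as $U_\beta V$, but the proof there gives $V/\sqrt{U_\beta}$.) Case II contains the case $\beta = 1$ of \cite{Sar} and the regular case $\E[1/W]<\infty$. Example~\ref{ex:osc} shows that it contains more.

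\section{The General Case}

\begin{theorem}\label{thm:general}
Under Assumption~\ref{asmp:basic} alone, the following statements hold.

\textsc{(A)} Case I implies~\eqref{eq:I}, and Case II implies~\eqref{eq:II}.

\textsc{(B)} The estimate has a limit law with a regularly varying rate if and only if Case I or Case II holds.

\textsc{(C)} The estimate has a normal limit law if and only if Case II holds.
\end{theorem}

We prove the three parts in the next three subsections.

\subsection{A Poisson version of the estimate} For a finite measure $\kappa$ on $[0,\infty)$, let $a = \kappa(\{0\})$, and let $\nu(\dd y) = \kappa(\dd y)/(1-e^{-y})$ on $(0,\infty)$. Put
\begin{equation}\label{eq:psi}
\psi(\lambda) = a\lambda + \int (1-e^{-\lambda y})\,\nu(\dd y), \quad \lambda \ge 0.
\end{equation}
The Laplace transform of $\kappa$ is $\psi(\lambda+1) - \psi(\lambda)$. So the continuity theorem gives the following fact. If functions of the form~\eqref{eq:psi} converge pointwise to a continuous function on $[0,\infty)$, then the limit has the same form, and the measures $\kappa$ converge weakly on $[0,\infty)$. Let $\B$ be the set of unbounded functions~\eqref{eq:psi}, with locally uniform convergence on $(0,\infty)$. By concavity, for sequences this is the same as pointwise convergence.

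Fix $\psi \in \B$ and $t>0$. Take the points $(y_k)$ of a Poisson process with intensity $t\nu$, the sequence $(Z_k)$, and $V \sim \mathcal N(0,1)$, all independent. Define
$$
S(t) = at + \sum_k y_k, \quad M(t) = \sqrt{at}\,V + \sum_k \sqrt{y_k}Z_k, \quad T_\psi(t) = \frac{M(t)}{S(t)}.
$$
Since $\E e^{-\lambda S(t)} = e^{-t\psi(\lambda)}$, we have $0<S(t)<\infty$ almost surely. Given $(y_k)$, the series for $M(t)$ converges almost surely and in $L^2$, and $M(t)$ has mean zero and variance $S(t)$. Thus $T_\psi(t)$ is not constant, and
\begin{equation}\label{eq:var}
\E T_\psi(t)^2 = \E\frac{1}{S(t)} = \int_0^\infty e^{-t\psi(\lambda)}\,\dd\lambda.
\end{equation}
With $\chi(u) = \E e^{iuZ}$, the product formula for Poisson processes gives
\begin{equation}\label{eq:transform}
\E e^{iuM(t) - \lambda S(t)} = \exp\Bigl(-t\int H_{u,\lambda}\,\dd\kappa\Bigr), \quad H_{u,\lambda}(y) = \frac{1-\chi(u\sqrt y)e^{-\lambda y}}{1-e^{-y}}.
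\end{equation}
Here we set $H_{u,\lambda}(0) = u^2/2+\lambda$, which makes $H_{u,\lambda}$ bounded and continuous on $[0,\infty)$. By~\eqref{eq:transform}, the laws of $(M(t),S(t))$ form a convolution semigroup. From the construction,
\begin{equation}\label{eq:scaling}
T_{s\psi(\cdot/r^2)}(t) \eqd rT_\psi(st), \quad r, s>0.
\end{equation}

\begin{lemma}\label{lemma:conv}
Let $\psi \in \B$.

\textsc{(A)} If $\psi_j \to \psi$ in $\B$, then $T_{\psi_j}(1) \tod T_\psi(1)$.

\textsc{(B)} If $n_j \to \infty$, $r_j>0$, and $n_j\phi(\lambda/r_j^2) \to \psi(\lambda)$ for all $\lambda$, then $r_jT_{n_j} \tod T_\psi(1)$.
\end{lemma}

\begin{proof}
In (A), the transforms~\eqref{eq:transform} converge, so the pairs $(M(1),S(1))$ converge in law. As the limiting $S(1)$ is positive, the ratios converge too. In (B), the functions
$$
n_j\E\bigl(1-e^{-\lambda Y/r_j^2}\bigr) = n_j\bigl(1 - e^{-\phi(\lambda/r_j^2)}\bigr)
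$$
have the form~\eqref{eq:psi} and converge to $\psi$. So their measures $\kappa_j$ converge weakly to $\kappa$, and
$$
\E\exp\Bigl(\frac{iuM_{n_j}}{r_j} - \frac{\lambda S_{n_j}}{r_j^2}\Bigr) = \Bigl(1 - \frac1{n_j}\int H_{u,\lambda}\,\dd\kappa_j\Bigr)^{n_j} \to \exp\Bigl(-\int H_{u,\lambda}\,\dd\kappa\Bigr).
$$
Take ratios again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}\,\textsc{(A)}]
Apply Lemmas~\ref{lemma:Tauber} and~\ref{lemma:conv}. In Case I, $n\phi(\lambda/B_n) \to \Gamma(1-\beta)\lambda^\beta$. Here $a = 0$ and $\nu(y,\infty) = y^{-\beta}$, so we may take $y_k = \tau_k^{-1/\beta}$. In Case II, $n\phi(\lambda/A_n) \to \lambda$. Here $a = 1$ and $\nu = 0$.
\end{proof}

\subsection{The limit set} In Lemmas~\ref{lemma:set}--\ref{lemma:LD} we assume~\eqref{eq:limit}. Put
$$
\psi_n(\lambda) = n\phi(\lambda/c_n^2) = -\ln\E e^{-\lambda S_n/c_n^2}.
$$

\begin{lemma}\label{lemma:set}
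\textsc{(A)} Every subsequence of $(\psi_n)$ has a further subsequence converging to an element of $\B$. The set $\F$ of these limits is compact.

\textsc{(B)} The variable $\xi_0$ has finite variance $\sigma^2>0$. With $\xi = \xi_0 - \E\xi_0$, we have $c_nT_n \tod \xi$.

\textsc{(C)} The function
$$
c(\psi,t) := \sigma\Bigl(\int_0^\infty e^{-t\psi(\lambda)}\,\dd\lambda\Bigr)^{-1/2}
$$
is continuous on $\F\times(0,\infty)$. It increases strictly in $t$ from $0$ to $\infty$, and $c(\psi,1) = 1$. If $\psi_n \to \psi$ along a subsequence, then $c_{\lfloor nt\rfloor}/c_n \to c(\psi,t)$ along it. Moreover,
\begin{equation}\label{eq:key}
c(\psi,t)\,T_\psi(t) \eqd \xi \quad \text{for all } \psi \in \F,\ t>0.
\end{equation}

\textsc{(D)} For $\psi \in \F$ and $s>0$, the function $\Theta_s\psi := s\psi(\cdot/c(\psi,s)^2)$ belongs to $\F$, and
\begin{equation}\label{eq:cocycle}
c(\Theta_s\psi,t) = \frac{c(\psi,st)}{c(\psi,s)}.
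\end{equation}
\end{lemma}

\begin{proof}
\textsc{(A)} By Lemma~\ref{lemma:sums}, $\PP(T_n>0) \ge \delta$ and $\PP(T_n<0) \ge \delta$. So~\eqref{eq:limit} forces $(d_n)$ to be bounded. Hence $(c_nT_n)$ is tight, and none of its subsequences converges to a constant. The same lemma gives
$$
\PP(c_nT_n > \delta x) \ge \delta\,\PP(c_n^2/S_n \ge x^2), \quad x>0.
$$
Thus $(c_n^2/S_n)$ is tight, and so $\inf_n \psi_n(\lambda) \to \infty$ as $\lambda \to \infty$. Next, $C := \sup_n\psi_n(1)$ is finite. Otherwise $c_n^2/S_n \to 0$ in probability along a subsequence. Since this is the conditional second moment of $c_nT_n$, we would get $c_nT_n \to 0$ in probability along it.

Choose $L>1$ with $\psi_n(L) \ge 4C$ for all $n$. In terms of $h$, we have shown that
$$
h(4C/n) \le L/c_n^2 \le Lh(C/n).
$$
In particular, $c_n \to \infty$. Each $q \in (0,C]$ lies in $[C/n, 2C/n]$ for some $n$, and therefore $h(2q) \le Lh(q)$. Equivalently,
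\begin{equation}\label{eq:doubling}
\phi(L\lambda) \ge 2\phi(\lambda), \quad 0<\lambda \le h(C).
\end{equation}

The $\psi_n$ are concave, and $0 \le \psi_n(\lambda) \le C\max(1,\lambda)$. So they are relatively compact for locally uniform convergence on $(0,\infty)$, and their set $\F$ of limit points is compact. By~\eqref{eq:doubling}, each $\psi \in \F$ satisfies $\psi(L\lambda) \ge 2\psi(\lambda)$ for all $\lambda>0$. Also, $\psi(L) \ge 4C$. Hence $\psi(0+) = 0$, and
\begin{equation}\label{eq:growth}
\psi(\lambda) \ge C\lambda^{\ln 2/\ln L}, \quad \lambda \ge L.
\end{equation}
Finally, $\psi$ is also a limit of the functions $n(1-e^{-\psi_n/n})$, which have the form~\eqref{eq:psi}. Thus $\psi \in \B$.

\textsc{(B)} Suppose that $\psi_n \to \psi$ and $d_n \to d$ along a subsequence. Lemma~\ref{lemma:conv} gives $T_\psi(1) - d \eqd \xi_0$. By~\eqref{eq:var} and~\eqref{eq:growth}, $T_\psi(1)$ is square integrable, and its mean is zero. So $\xi_0$ has finite variance and $d = -\E\xi_0$. This value does not depend on the subsequence. Hence $d_n \to -\E\xi_0$.

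\textsc{(C)} Continuity follows from~\eqref{eq:growth} and dominated convergence. Monotonicity and the limits at $0$ and $\infty$ are clear. Let $\psi_n \to \psi$ along a subsequence. Along it, $\lfloor nt\rfloor\phi(\lambda/c_n^2) \to t\psi(\lambda)$, so that
$$
c_nT_{\lfloor nt\rfloor} \tod T_\psi(t), \quad c_{\lfloor nt\rfloor}T_{\lfloor nt\rfloor} \tod \xi.
$$
By convergence of types, $c_{\lfloor nt\rfloor}/c_n$ tends to some $c \in (0,\infty)$ with $cT_\psi(t) \eqd \xi$. Comparing second moments, we get $c = c(\psi,t)$. For $t = 1$ this gives $c(\psi,1) = 1$.

\textsc{(D)} Along the same subsequence, $\psi_{\lfloor ns\rfloor} \to \Theta_s\psi$ by (C). A change of variables gives~\eqref{eq:cocycle}.
\end{proof}

\begin{lemma}\label{lemma:power}
Let $\gamma>0$. If $\psi \in \F$ and $c(\psi,t) = t^\gamma$ for all $t>0$, then $\beta := 1/(2\gamma) \le 1$ and
\begin{equation}\label{eq:stable}
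\psi(\lambda) = \bigl(\Gamma(1+2\gamma)\lambda/\sigma^2\bigr)^{\beta}.
\end{equation}
If this holds for every $\psi \in \F$ with the same $\gamma$, then Case I or Case II holds with this $\beta$.
\end{lemma}

\begin{proof}
We have $\int_0^\infty e^{-tq}\,\dd\psi^{-1}(q) = \sigma^2t^{-2\gamma}$. By uniqueness of Laplace transforms, $\psi^{-1}(q) = \sigma^2q^{2\gamma}/\Gamma(1+2\gamma)$. This is~\eqref{eq:stable}, and concavity gives $\beta \le 1$. In the second statement, $\F$ is a single point $\psi$, so the whole sequence $\psi_n$ converges to $\psi$. Passing to inverses, we get $c_n^2h(q/n) \to \psi^{-1}(q)$, and so $h(q/n)/h(1/n) \to q^{1/\beta}$. By monotonicity, this convergence is locally uniform in $q$. Hence $h$ is regularly varying at zero with index $1/\beta$, and its inverse $\phi$ is regularly varying with index $\beta$. Apply Lemma~\ref{lemma:Tauber}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}\,\textsc{(B)}]
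In Cases I and II, part (A) gives a limit law with the regularly varying rate $h(1/n)^{-1/2}$. Conversely, let the rate be regularly varying with index $\gamma$. By Lemma~\ref{lemma:set}\,(C), $c(\psi,t) = t^\gamma$ for all $\psi \in \F$, and $\gamma>0$. Apply Lemma~\ref{lemma:power}.
\end{proof}

\subsection{The tail of the limit law} Let $Q(r) = -\ln\PP(\xi \ge r)$ and $m(w) = \E e^{wZ} \in [1,\infty]$. For $\psi \in \F$, $\theta \ge 0$ and $x>0$, define
$$
J_\psi(\theta,x) = a\Bigl(\theta x - \frac{\theta^2}2\Bigr) + \int\bigl(1 - m(\theta\sqrt y)e^{-\theta xy}\bigr)\,\nu(\dd y), \quad I_\psi(x) = \sup_{\theta \ge 0}J_\psi(\theta,x).
$$
The function $J_\psi(\cdot,x)$ is concave, takes values in $[-\infty,\infty)$, and vanishes at zero.

\begin{lemma}\label{lemma:LD}
There is a constant $C_1$ such that, for all $\psi \in \F$ and $x,s,t>0$,
\begin{gather}
Q(xc(\psi,s+t)) \le Q(xc(\psi,s)) + Q(xc(\psi,t)), \label{eq:subadd}\\
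\lim_{t\to\infty}\frac{Q(xc(\psi,t))}{t} = I_\psi(x) \le \frac{ax^2}2 + C_1\int\min(x^2y,1)\,\nu(\dd y). \label{eq:LD}
\end{gather}
\end{lemma}

\begin{proof}
Put $D(t) = M(t) - xS(t)$. By~\eqref{eq:key}, $Q(xc(\psi,t)) = -\ln\PP(D(t) \ge 0)$. The laws of $D(t)$ form a convolution semigroup, and this gives~\eqref{eq:subadd}.

Given $(y_k)$, the mean of $e^{\theta M(1)}$ is $e^{a\theta^2/2}\prod_k m(\theta\sqrt{y_k})$. Indeed, Fatou's lemma gives one inequality and Jensen's inequality gives the other. The product formula now yields $\E e^{\theta D(1)} = e^{-J_\psi(\theta,x)}$. The Cram\'er--Chernoff theorem \cite[Proposition 14.23]{vdV} states that, for any IID real variables $D_j$,
$$
\frac1j\ln\PP(D_1+\ldots+D_j \ge 0) \to \inf_{\theta\ge0}\ln\E e^{\theta D_1}.
$$
This proves the limit in~\eqref{eq:LD} along integers. Monotonicity in $t$ extends it to real $t$.

For the upper bound, note that $m(w) \ge 1 + w^2\E[Z_+^2]/2$ and $m(w) \ge \delta e^{\delta w}$ for $w \ge 0$. So $\ln m(w) \ge \eta\min(w,w^2)$ for some $\eta>0$. For $0 \le z \le \eta$ it follows that
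$$
1 - m(w)e^{-wz} \le wz - \ln m(w) \le z^2/(4\eta).
$$
For $z>\eta$, the left side is at most $1$. Take $w = \theta\sqrt y$ and $z = x\sqrt y$, and integrate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}\,\textsc{(C)}]
Sufficiency is contained in part (A). Conversely, let $\xi \sim \mathcal N(0,\sigma^2)$, so that $Q(r) \sim r^2/(2\sigma^2)$. Fix $\psi \in \F$, and put $\bar a = \psi'(0+) = a + \int y\,\nu(\dd y) \in (0,\infty]$. As $t \uparrow \infty$, we have $t\psi(\lambda/t) \uparrow \bar a\lambda$. Therefore
$$
\frac{\sigma^2t}{c(\psi,t)^2} = \int_0^\infty e^{-t\psi(\lambda/t)}\,\dd\lambda \to \frac1{\bar a}.
$$
Now~\eqref{eq:LD} reads $\bar ax^2/2 \le ax^2/2 + C_1\int\min(x^2y,1)\,\nu(\dd y)$. Divide by $x^2$ and let $x \to \infty$. By dominated convergence, $\bar a \le a$. Thus $\nu = 0$, the function $\psi$ is linear, and $c(\psi,t) = \sqrt t$. By Lemma~\ref{lemma:power}, Case II holds.
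\end{proof}

\section{Convergence Rates}

\subsection{All attainable rates} Fix the law of $Z$. Call a positive sequence $(c_n)$ {\it attainable} if, for some law of $W$, the estimate has a limit law with this rate.

\begin{theorem}\label{thm:rates}
A regularly varying sequence $(c_n)$ is attainable if and only if $c_n^2/n$ is asymptotically equivalent to a nondecreasing sequence. In this case, $W$ can be chosen with a positive $C^\infty$ density on $(0,\infty)$. Under Assumption~\ref{asmp:noise}, there are no other attainable sequences.
\end{theorem}

\begin{proof}
Let $(c_n)$ be attainable. If it is regularly varying, or if Assumption~\ref{asmp:noise} holds, then Theorem~\ref{thm:general} or Theorem~\ref{thm:main} puts us in Case I or II. By convergence of types, $c_n^2 \sim \mathrm{const}/h(1/n)$. This sequence is regularly varying, and $1/(nh(1/n))$ is nondecreasing because $h$ is convex.

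Conversely, we may assume that $c_n^2 = n\ell(n)$, where $\ell$ is positive, continuous, nondecreasing and regularly varying on $[1,\infty)$. The inverse $N$ of $t \mapsto t\ell(t)$ is regularly varying with some index $\beta \in (0,1]$. By Lemma~\ref{lemma:conv}, it suffices to find $Y$ with
\begin{equation}\label{eq:target}
\phi(1/x) \sim \mathrm{const}/N(x), \quad x \to \infty.
\end{equation}
If $\beta<1$, let $\PP(Y>x) = 1/N(x)$ for $x \ge \ell(1)$. If $\beta = 1$, the function $\ell_1(x) = x/N(x) = \ell(N(x))$ is nondecreasing and slowly varying. If it is bounded, let $Y = 1$. Otherwise, let the law of $Y$ be proportional to $x^{-1}\,\dd\ell_1(x)$ on $(\ell(1),\infty)$. Integration by parts shows that this measure is finite, and we have $\E[Y;Y \le x] \sim \mathrm{const}\cdot\ell_1(x)$. In each case, Lemma~\ref{lemma:Tauber} gives~\eqref{eq:target}.

Finally, multiply $Y$ by an independent lognormal variable $\zeta$. The new $W$ has a positive smooth density. Dominated convergence, with the bound $\max(1,\zeta)$, gives
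$$
\frac{\E(1-e^{-\lambda\zeta Y})}{\E(1-e^{-\lambda Y})} \to \E\zeta^\beta, \quad \lambda \to 0.
$$
So~\eqref{eq:target} is preserved.
\end{proof}

\subsection{Examples} The first example shows that the same oscillation of $G$ has opposite effects for $\beta = 1$ and for $\beta<1$.

\begin{example}\label{ex:osc}
Let $\beta \in (0,1]$, and let $G(u) = u^\beta(1 + \frac\beta2\sin\ln u)$ for small $u$. This function is smooth and increasing, but it is not regularly varying, so the theorems of \cite{Sar} do not apply. If $\beta = 1$, then $K(t) \sim \ln t$, and $\sqrt{n\ln n}\,(\hat\mu_n-\mu) \tod \mathcal N(0,1)$. If $\beta<1$, then $K(t)$ is of order $t^{1-\beta}$, and neither case holds. Under Assumption~\ref{asmp:noise}, no centering and scaling produce a limit law.
\end{example}

\begin{example}
The sequence $c_n = \sqrt n\,(\ln n)^{2+\sin\ln\ln n}$, $n \ge 2$, is regularly varying with index $1/2$, and $c_n/\sqrt n \to \infty$. However, $c_n^2/n$ is not equivalent to a nondecreasing sequence. So this rate is not attainable for any $Z$.
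\end{example}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Overview of the proof} Sufficiency is Theorem~\ref{thm:general}\,(A), and the statement about rates follows from convergence of types. It remains to prove necessity. Assume~\eqref{eq:limit}, and keep the notation of Section 4.

Suppose first that some $\psi \in \F$ has $a>0$. Then $t\psi(\lambda/t) \to a\lambda$ as $t \to 0$. By~\eqref{eq:key}, \eqref{eq:scaling} and Lemma~\ref{lemma:conv}\,(A),
$$
\frac{\sqrt t}{c(\psi,t)}\,\xi \eqd \sqrt t\,T_\psi(t) \tod \mathcal N(0,1/a).
$$
Hence $\xi$ is normal, and Case II holds by Theorem~\ref{thm:general}\,(C).

From now on, {\it we assume that $a = 0$ for every $\psi \in \F$}. Then $\nu \ne 0$, and none of the measures $\kappa$ charges zero. Consequently, $\int f\,\dd\kappa$ is continuous in $\psi \in \F$ for every bounded continuous $f$ on $(0,\infty)$. By Lemma~\ref{lemma:power}, it suffices to find $\rho>0$ such that
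\begin{equation}\label{eq:goal}
c(\psi,s)^\rho = s \quad \text{for all } \psi \in \F,\ s>0.
\end{equation}
We deduce this from~\eqref{eq:key}. Under (SG) we let $t \to \infty$ there, and use the tail of $\xi$. Under (U) we let $t \to 0$, and use the behavior of the law of $\xi$ near zero. Replacing $Z$ by $-Z$ changes the sign of $\xi$ and leaves $\F$ unchanged, so we are free to do so.

\subsection{Proof of~\eqref{eq:goal} under (SG)} We may assume that $\E e^{\varepsilon Z_+^2}<\infty$. Then there is $b>0$ such that
\begin{equation}\label{eq:mgf}
m(w) \le e^{bw^2}, \quad w \ge 0.
\end{equation}
For $w \le 1$, this follows from $m(w) \le 1 + w^2\E[Z^2e^{Z_+}]/2$. For $w \ge 1$, it follows from $wZ \le \varepsilon Z_+^2 + w^2/(4\varepsilon)$.

\smallskip
{\it Step 1: $Q$ is regularly varying.} Taking $\theta = x/(2b)$ gives $I_\psi(x) \ge \psi(x^2/(4b))$. Together with~\eqref{eq:LD}, this shows that $0<I_\psi(x)<\infty$, that $Q$ is finite, and that $I_\psi(x) \to \infty$ as $x \to \infty$. By compactness, the same two bounds show that $p(\psi) := I_\psi(1)$ is bounded away from $0$ and $\infty$ on $\F$.

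Put $r = c(\psi,t)$ in~\eqref{eq:LD}. We get $Q(xr)/Q(r) \to I_\psi(x)/I_\psi(1)$ as $r \to \infty$. By the characterization theorem, $Q$ is regularly varying with some index $\rho$. Hence $I_\psi(x) = p(\psi)x^\rho$ for all $\psi \in \F$, and $\rho>0$.

Fix $\psi \in \F$, and write $u(s) = c(\psi,s)^\rho$. By~\eqref{eq:cocycle} and~\eqref{eq:LD},
\begin{equation}\label{eq:p}
p(\Theta_s\psi) = sI_\psi\bigl(1/c(\psi,s)\bigr) = p(\psi)\,\frac{s}{u(s)}.
\end{equation}
In particular, $u(s)/s$ is bounded away from $0$ and $\infty$.

\smallskip
{\it Step 2: $\Theta_s\psi$ has the same limit at both ends.} Divide~\eqref{eq:subadd} by $Q(x)$, and let $x \to \infty$. This gives $u(s+t) \le u(s)+u(t)$. Since $u$ is increasing, $u(t) \le \lceil t/s\rceil u(s)$, and so $u(t)/t \le (1+s/t)\,u(s)/s$ for all $s,t>0$. It follows that
\begin{equation}\label{eq:ends}
\lim_{s\to0}\frac{u(s)}s = \sup_{s>0}\frac{u(s)}s, \qquad \lim_{s\to\infty}\frac{u(s)}s = \inf_{s>0}\frac{u(s)}s.
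\end{equation}
Both limits are finite and positive. Hence $c(\Theta_s\psi,t)^\rho = u(st)/u(s) \to t$, both as $s \to 0$ and as $s \to \infty$. By continuity of $c$ and Lemma~\ref{lemma:power}, every limit point of $\Theta_s\psi$, at either end, is the function~\eqref{eq:stable} with $\gamma = 1/\rho$. Call this function $\psi_*$. Since $\F$ is compact, $\psi_* \in \F$, and $\Theta_s\psi \to \psi_*$ at both ends. As $\psi_*$ has $a = 0$, its index $\beta$ is less than $1$. So its measure $\nu$ is a positive multiple of $y^{-1-\beta}\,\dd y$.

\smallskip
{\it Step 3: $p$ is continuous at $\psi_*$.} Let $\omega_j \to \psi_*$ in $\F$, and fix $t>0$. For large $j$ we have $c(\omega_j,t) \le c(\psi_*,t+1)$. By~\eqref{eq:subadd} and~\eqref{eq:LD},
$$
p(\omega_j) \le \frac{Q(c(\omega_j,t))}{t} \le \frac{Q(c(\psi_*,t+1))}{t}.
$$
Let $j \to \infty$ and then $t \to \infty$. We get $\limsup_j p(\omega_j) \le p(\psi_*)$.

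For the lower bound, put $b_* = \limsup_{w\to\infty}w^{-2}\ln m(w)$ and $\theta_* = 1/b_* \in (0,\infty]$. If $0<\theta<\theta_*$, then $m(\theta\sqrt y)e^{-\theta y} \to 0$ as $y \to \infty$. With~\eqref{eq:mgf}, this shows that
$$
y \mapsto \frac{1-m(\theta\sqrt y)e^{-\theta y}}{1-e^{-y}}
$$
is bounded and continuous on $(0,\infty)$. So $J_{\omega_j}(\theta,1) \to J_{\psi_*}(\theta,1)$, and
\begin{equation}\label{eq:lsc}
\liminf_{j} p(\omega_j) \ge \sup_{0<\theta<\theta_*}J_{\psi_*}(\theta,1).
\end{equation}
If $\theta>\theta_*$, there are $\eta>0$ and arbitrarily large $z$ with $m(\theta\sqrt z)e^{-\theta z} \ge e^{\eta z}$. Since $m$ is nondecreasing on $[0,\infty)$, we have $m(\theta\sqrt y)e^{-\theta y} \ge e^{\eta z-\theta}$ for $z \le y \le z+1$. Integrating against $y^{-1-\beta}\,\dd y$, we find that $J_{\psi_*}(\theta,1) = -\infty$. Finally, if $\theta_*<\infty$, concavity gives $J_{\psi_*}(r\theta_*,1) \ge rJ_{\psi_*}(\theta_*,1)$ for $0<r<1$. Thus the right side of~\eqref{eq:lsc} equals $p(\psi_*)$.

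\smallskip
{\it Step 4: conclusion.} By Steps 2 and 3, the left side of~\eqref{eq:p} tends to $p(\psi_*)$ both as $s \to 0$ and as $s \to \infty$. So the supremum and the infimum in~\eqref{eq:ends} coincide. Since $u(1) = 1$, we get $u(s) = s$ for all $s$. This is~\eqref{eq:goal}.

\subsection{Proof of~\eqref{eq:goal} under (U)} We may assume that the density of $Z$ is nonincreasing on $[0,\infty)$. Let $f = \mathbf 1_{(0,1]} - \mathbf 1_{(1,2]}$. For a random variable $R$, put
$$
\Delta_R(r) = \E f(R/r) = \PP(0<R\le r) - \PP(r<R\le 2r), \quad r>0.
$$
The function $\Delta_Z$ is continuous and nonnegative, and $\Delta_Z(r) \to \PP(Z>0)>0$ as $r \to \infty$. By Lemma~\ref{lemma:sums}\,(B), there is a constant $C_2$ such that
\begin{equation}\label{eq:Delta}
|\Delta_{R_v}(r)| \le C_2\min(r^2,1) \quad \text{for all } v \text{ and } r.
\end{equation}

{\it Step 1: the limit as $t \to 0$.} We claim that, for each $x>0$, uniformly in $\psi \in \F$,
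\begin{equation}\label{eq:small}
\frac{\Delta_\xi(xc(\psi,t))}{t} \to \Pi_\psi(x) := \int\Delta_Z(x\sqrt y)\,\nu(\dd y), \quad t \to 0.
\end{equation}
Since $a = 0$, we have $\sum_k y_k/S(t) = 1$. So~\eqref{eq:key} gives
$$
\Delta_\xi(xc(\psi,t)) = \E\sum_k\frac{y_k}{S(t)}\,f\Bigl(\frac{M(t)}{xS(t)}\Bigr).
$$
The pairs $(y_k,Z_k)$ form a Poisson process. The Mecke equation \cite[Theorem 4.1]{LP} expresses the mean of a sum over its points as an integral against the intensity, with the point of integration added to the process. Here it gives
$$
\frac{\Delta_\xi(xc(\psi,t))}{t} = \int q_{\psi,t}(y)\,\nu(\dd y), \quad q_{\psi,t}(y) = \E\Bigl[\frac{y}{S(t)+y}\,f\Bigl(\frac{M(t)+\sqrt yZ}{x(S(t)+y)}\Bigr)\Bigr],
$$
where $Z$ is independent of the process. Given $(y_k)$, the variable $(M(t)+\sqrt yZ)/\sqrt{S(t)+y}$ is of the form $R_v$. By~\eqref{eq:Delta},
\begin{equation}\label{eq:dom}
|q_{\psi,t}(y)| \le C_2\,\E\Bigl[\frac{y}{S(t)+y}\min\bigl(x^2(S(t)+y),1\bigr)\Bigr] \le C_2\min(x^2y,1).
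\end{equation}
The same bound holds for $\Delta_Z(x\sqrt y)$.

Next, $\E(1-e^{-S(t)}) \le t\psi(1)$, and the conditional second moment of $M(t)$ is $S(t)$. So $(M(t),S(t)) \to (0,0)$ in probability as $t \to 0$, uniformly in $\psi \in \F$. Since $Z$ has no atoms, the bounded function
$$
(y,z,s) \mapsto \frac{y}{s+y}\,\E f\Bigl(\frac{z+\sqrt yZ}{x(s+y)}\Bigr)
$$
is continuous on $(0,\infty)\times\mathbb R\times[0,\infty)$. Therefore $q_{\psi,t}(y) \to \Delta_Z(x\sqrt y)$, uniformly in $\psi \in \F$ and $y \in [\varepsilon,1/\varepsilon]$, for each $\varepsilon \in (0,1)$. The masses $\nu([\varepsilon,1/\varepsilon])$ are bounded on $\F$.

By~\eqref{eq:dom}, the remaining values of $y$ contribute to either side of~\eqref{eq:small} at most a constant, depending on $x$, times $\kappa([0,\varepsilon]\cup[1/\varepsilon,\infty))$. This quantity is upper semicontinuous in $\psi$, and it decreases to zero as $\varepsilon \downarrow 0$. By Dini's theorem, it does so uniformly on the compact set $\F$. This proves~\eqref{eq:small}.

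\smallskip
{\it Step 2: $\Delta_\xi$ is regularly varying.} Fix $\psi \in \F$. Since $\nu \ne 0$, Fatou's lemma gives $x_0>0$ with $\Pi_\psi(x)>0$ for all $x \ge x_0$. Put $r = x_0c(\psi,t)$ in~\eqref{eq:small}. We see that $\Delta_\xi(r)>0$ for small $r$, and that
$$
\frac{\Delta_\xi(xr)}{\Delta_\xi(r)} \to \frac{\Pi_\psi(xx_0)}{\Pi_\psi(x_0)}, \quad r \to 0,
$$
for every $x>0$. The limit is positive for $x \ge 1$. By the characterization theorem, $\Delta_\xi$ is regularly varying at zero with some index $\rho$, which does not depend on $\psi$. The limit above is then $x^\rho$ for all $x>0$. In particular, $\Pi_\psi(1)>0$. As $\Pi_\psi(1)$ is continuous in $\psi$, it is bounded away from zero on $\F$. So~\eqref{eq:small}, applied at the times $st$ and $t$, gives for each $s>0$
\begin{equation}\label{eq:uniform}
\sup_{\omega\in\F}\Bigl|\frac{\Delta_\xi(c(\omega,st))}{\Delta_\xi(c(\omega,t))} - s\Bigr| \to 0, \quad t \to 0.
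\end{equation}

{\it Step 3: conclusion.} Fix $\psi \in \F$ and $s>0$. In~\eqref{eq:uniform}, take $\omega = \Theta_{1/t}\psi$, and put $r = 1/c(\psi,1/t)$. By~\eqref{eq:cocycle}, $c(\omega,t) = r$ and $c(\omega,st) = c(\psi,s)\,r$. Since $r \to 0$ as $t \to 0$,
$$
s = \lim_{r\to0}\frac{\Delta_\xi(c(\psi,s)\,r)}{\Delta_\xi(r)} = c(\psi,s)^\rho.
$$
Here $\rho>0$, because $c(\psi,\cdot)$ is increasing. This proves~\eqref{eq:goal}, and with it Theorem~\ref{thm:main}. \qed

\begin{thebibliography}{99}

\bibitem{BGT} \textsc{N. H. Bingham, C. M. Goldie, J. L. Teugels} (1987). \textit{Regular Variation}. Cambridge University Press.

\bibitem{Breiman} \textsc{L. Breiman} (1965). On Some Limit Theorems Similar to the Arc-Sin Law. \textit{Theory of Probability and Its Applications} \textbf{10}, 323--331.

\bibitem{CG} \textsc{G. P. Chistyakov, F. G\"otze} (2004). Limit Distributions of Studentized Means. \textit{Annals of Probability} \textbf{32}, 28--77.

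\bibitem{Cline} \textsc{D. B. H. Cline} (1983). \textit{Estimation and Linear Prediction for Regression, Autoregression and ARMA with Infinite Variance Data}. Ph.D. thesis, Colorado State University.

\bibitem{DW} \textsc{R. A. Davis, W. Wu} (1997). M-Estimation for Linear Regression with Infinite Variance. \textit{Probability and Mathematical Statistics} \textbf{17}, 1--20.

\bibitem{Ferger} \textsc{D. Ferger} (2025). Minimizers of U-Processes and Their Domains of Attraction. arXiv:2503.14467.

\bibitem{GGM} \textsc{E. Gin\'e, F. G\"otze, D. M. Mason} (1997). When Is the Student $t$-Statistic Asymptotically Standard Normal? \textit{Annals of Probability} \textbf{25}, 1514--1531.

\bibitem{KM} \textsc{P. Kevei, D. M. Mason} (2012). The Asymptotic Distribution of Randomly Weighted Sums and Self-Normalized Sums. \textit{Electronic Journal of Probability} \textbf{17}. arXiv:1206.4085.

\bibitem{KRS} \textsc{J.-R. Kurz-Kim, S. T. Rachev, G. Samorodnitsky} (2005). Asymptotic Distribution of Linear Unbiased Estimators in the Presence of Heavy-Tailed Stochastic Regressors and Residuals. Deutsche Bundesbank Discussion Paper, Series 1, No. 21/2005.

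\bibitem{LP} \textsc{G. Last, M. Penrose} (2017). \textit{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem{Lenzi} \textsc{Lenzi} (2026). Breiman's Conjecture and Normalized Jumps of Subordinators. arXiv:2608.24616.

\bibitem{Maller} \textsc{R. A. Maller} (1981). A Theorem on Products of Random Variables, with Application to Regression. \textit{Australian Journal of Statistics} \textbf{23}, 177--185.

\bibitem{MZ} \textsc{D. M. Mason, J. Zinn} (2005). When Does a Randomly Weighted Self-Normalized Sum Converge in Distribution? \textit{Electronic Communications in Probability} \textbf{10}, 70--81.

\bibitem{Pav} \textsc{V. Pavlenkov} (2026). Subsequential Version of Breiman's Conjecture. arXiv:2610.29551.

\bibitem{Sar} \textsc{A. Sarantsev} (2026). Fast Convergence for Weighted Least Squares Estimates. arXiv:2605.00198.

\bibitem{vdV} \textsc{A. W. van der Vaart} (1998). \textit{Asymptotic Statistics}. Cambridge University Press.

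\end{thebibliography}

\end{document}
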